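# Which converter controls are universal? A classification for linearized hybrid ac/dc systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-port grid-forming (GFM) control has been proposed as one control for all dc/ac converters of a hybrid ac/dc system. We ask which controls could play this role. We call a family of local, linear, time-invariant converter models *universal* if it stabilizes every system that meets two control-independent necessary conditions for stability. We use the reduced-order model of Subotić and Groß, which is linearized at zero power flow and has lossless ac lines and no damper windings, and we place no bounds on its parameters. In this model, we obtain i) necessary and sufficient conditions for universality, which show that a family that fails on some system already fails on one with at most two converters, ii) a closed-form list of all universal controls of a two-level converter with no guaranteed dc resistance, none of which uses the dc voltage alone, and iii) for a guaranteed dc resistance, the exact trade-off between derivative gain and steady-state power droop.

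## I. Introduction

Hybrid ac/dc systems are commonly operated by deciding, for each voltage source converter (VSC), whether it forms its ac voltage or its dc voltage. Dual-port GFM control avoids this decision. The power-balancing version [2] sets the frequency deviation to $\omega=k_\omega v-m_pP_{\rm ac}$, where $v$ and $P_{\rm ac}$ are the dc voltage and ac power deviations. In [1], Subotić and Groß replace it by the proportional-derivative (PD) control
$$\omega=k_\omega v+k_p\tfrac{d}{dt}v. \tag{1}$$
This control needs no power measurement and synchronizes ac areas across lossless dc links. They call it universal and prove stability for a broad class of systems. However, their bound on $k_p$ [1, Cond. 2] depends on the dc network and tends to zero with its resistance.

Related work also starts from a given control structure or a given certificate. A filtered version of (1) is studied with line dynamics and in hardware in [3]. Watson and Lestas [4] give sufficient passivity conditions for interlinking converters. Saba and Groß [5] allow general transfer functions from $v$ to $\omega$ and give sufficient conditions that involve the dc network. Mahmood and Elizondo [6] find that proportional voltage droop leaves an undamped mode in a dc mesh, and they add current feedback. Decentralized certificates for ac systems are given in, e.g., [7], [8]. To our knowledge, the converse question has not been posed: *among all local linear controls, which ones work in every hybrid system?*

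We answer this question for the model of [1]. Theorem 1 characterizes universality for arbitrary linear converter models that balance power in steady state. It shows that the dual-port steady-state relation is unavoidable and that interoperability can be decided pair by pair. Theorem 2 lists all universal controls of a two-level VSC with no guaranteed dc resistance. The list contains the control of [2] and excludes (1). It also contains a dc power feedforward that is not passive under any constant weighting of the two terminals. Theorem 3 determines what a guaranteed dc resistance adds.

Several tools are classical. Stability of one two-port under all passive terminations is characterized by Llewellyn's criterion [9], and the necessity of passivity for coupled stability is shown in [10]. Frequency-dependent scalings are used in [11], maximum principles for the spectral radius in [12], and single-frequency synthesis by masses and springs in [13]. Sufficiency with a constant weight is the usual energy argument of [1], [2], [4]. Our contributions are necessity within the device library of [1], the reduction to two converters, and the resulting classifications.

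*Notation.* We write $\bar{\mathbb C}_+=\{s:\operatorname{Re}s\ge0\}$, and $x^*$ is the conjugate transpose of $x$. A polynomial is Hurwitz if it has no zero in $\bar{\mathbb C}_+$. A real rational function is positive real if it is analytic with nonnegative real part for $\operatorname{Re}s>0$. All signals are deviations from the operating point, and $\Omega$ denotes the frequency of an oscillation.

## II. Power system modeling

### A. Network and power sources

As in [1], a system is a connected graph with machine nodes $\mathcal N_{\rm ac}$, dc nodes $\mathcal N_{\rm dc}$, and converter nodes $\mathcal N_{\rm c}$. Its ac lines join nodes in $\mathcal N_{\rm ac}\cup\mathcal N_{\rm c}$, and its dc lines join nodes in $\mathcal N_{\rm dc}\cup\mathcal N_{\rm c}$. A converter need not have a dc line. The positive susceptances and conductances define Laplacians $L_{\rm ac}$ and $L_{\rm dc}$. With $s$ in place of $\frac{d}{dt}$, the injections into the network satisfy
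$$P_{\rm ac}=L_{\rm ac}\theta,\qquad L_{\rm ac}(s\theta-\omega)=0,\qquad P_{\rm dc}=L_{\rm dc}v. \tag{2}$$
We take $\theta$ in the range of $L_{\rm ac}$, which removes the reference angle of each ac subnetwork.

A machine obeys $P_{{\rm ac},l}=-y_l(s)\omega_l$ and a dc node obeys $P_{{\rm dc},l}=-y_l(s)v_l$, where
$$y_l(s)=J_ls+d_l+\frac{k_{{\rm g},l}}{1+T_ls},\qquad J_l,T_l>0,\quad d_l,k_{{\rm g},l}\ge0. \tag{3}$$
Here $J_l$ is an inertia or capacitance, $d_l$ is the sensitivity of curtailed wind or solar generation, and the last term models a governor, pitch control, or battery. A node is *responsive* if $d_l+k_{{\rm g},l}>0$. We call a responsive machine a synchronous generator (SG) and any other machine a synchronous condenser (SC). On $\bar{\mathbb C}_+$ we have $\operatorname{Re}y_l(s)\ge0$, with strict inequality if $l$ is responsive or $\operatorname{Re}s>0$.

### B. Power conversion

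We do not fix the converter hardware or its inputs and outputs. A *converter type* $t$ is a real polynomial matrix $R_t(s)=[R_{t,1}(s)\ \ R_{t,2}(s)]$ with $2\times2$ blocks. It restricts the per unit terminal variables $w=(\omega,v,P_{\rm ac},P_{\rm dc})$ to
$$\mathcal B_t(s):=\{w\in\mathbb C^4: R_t(s)w=0\}.$$
Our only assumption is steady-state power balance, i.e., $P_{\rm ac}+P_{\rm dc}=0$ on $\mathcal B_t(0)$. This covers GFM and grid-following controls, as well as converters whose stored energy is not tied to $v$. States that cannot be observed at the terminals are not modeled.

Each type can be installed at any rating $\rho_l>0$. Thus, converter $l$ satisfies
$$w_l:=\sqrt{\rho_l}\,\big(\omega_l,\ v_l,\ P_{{\rm ac},l}/\rho_l,\ P_{{\rm dc},l}/\rho_l\big)\in\mathcal B_{t_l}(s). \tag{4}$$

### C. Admissible systems

A *mode* at $s$ is a nonzero complex solution $(\theta,\omega,v)$ of (2)–(4). A system is *stable* if it has no mode in $\bar{\mathbb C}_+$. There are as many equations as unknowns, so this is the usual notion of asymptotic stability.

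We call a system *admissible* if

- i) at least one node is responsive, and
- ii) it has no mode at $s=j\Omega$, $\Omega>0$, in which all $w_l$ vanish.

Neither property depends on the converter types, and both are necessary for stability. For ii) this is immediate. If i) fails, the nodal power balances at $s=0$ sum to zero identically, so the equations are singular.

Systems that satisfy Conditions 3 and 5 of [1] are admissible. The first of these is i). For ii), Lemma 1 below shows that such a mode vanishes on the dc side and at all SGs, and [1, Cond. 5] then forces it to vanish at the SCs.

**Definition 1 (Universality).** A nonempty family $\mathcal F$ of types is *universal* if every admissible system whose converters have types in $\mathcal F$ is stable. A single type $t$ is universal if $\{t\}$ is.

## III. Exact conditions for universality

The supplies absorbed at the two terminals are
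$$q_{\rm ac}(w):=-\operatorname{Re}(\bar\omega P_{\rm ac}),\qquad q_{\rm dc}(w):=-\operatorname{Re}(\bar vP_{\rm dc}).$$

**Condition 1 (Dual-port steady state).** There are $k_\omega>0$ and $m_t\ge0$, $t\in\mathcal F$, such that
$$\mathcal B_t(0)=\{w:\ \omega=k_\omega v-m_tP_{\rm ac},\ \ P_{\rm dc}=-P_{\rm ac}\}.$$

**Condition 2 (Damping without dc support).** For all $t\in\mathcal F$ and $\Omega>0$, every nonzero $w\in\mathcal B_t(j\Omega)$ with $P_{\rm dc}=0$ satisfies $q_{\rm ac}(w)>0$.

**Condition 3 (Common weight).** For each $\Omega>0$ there is $\lambda(\Omega)\in[0,1]$ such that $(1-\lambda)q_{\rm ac}+\lambda q_{\rm dc}\ge0$ on $\mathcal B_t(j\Omega)$ for all $t\in\mathcal F$.

**Condition 4 (Stability on one load).** For all $t\in\mathcal F$, the polynomial $\det(R_{t,1}+R_{t,2})$ is Hurwitz. That is, the converter is stable when loaded by $P_{\rm ac}=\omega$ and $P_{\rm dc}=v$.

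**Theorem 1 (Universal families).** The following are equivalent:

- a) $\mathcal F$ is universal.
- b) Every admissible system with at most two converters, all of types in $\mathcal F$, at most one dc node, and a path as its ac graph is stable.
- c) Conditions 1–4 hold.

The proof is given in the Appendix. Each system in b) involves at most two types, which yields the next result.

**Corollary 1 (Pairwise interoperability).** A family is universal if and only if each of its subfamilies with one or two members is universal.

## IV. Universal controls of two-level VSCs

Consider the two-level VSC of [1] with capacitance $c>0$ and capacitor voltage $v_c$. We include in the type a series resistance $r\ge0$ that is known to lie between the capacitor and the rest of the dc network:
$$csv_c=-P_{\rm ac}-P_{\rm dc},\qquad v=v_c-rP_{\rm dc}. \tag{5}$$
Since (5) eliminates $P_{\rm dc}$, every linear time-invariant local control of finite order can be written as
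$$a(s)\omega=f(s)v_c-h(s)P_{\rm ac} \tag{6}$$
with real polynomials $a,f,h$. For $a\ne0$, let $K:=f/a$ and $H:=h/a$. The control is *voltage-only* if $h=0$.

### A. No guaranteed dc resistance

**Theorem 2 (All universal controls for $r=0$).** A family of types (5), (6) with $r=0$ is universal if and only if there are $k_\omega>0$ and $\sigma\ge0$, common to the family, such that each member has a Hurwitz polynomial $a$ and the control
$$\omega=k_\omega v+\frac{\sigma}{c}\,sP_{\rm dc}-M(s)P_{\rm ac}, \tag{7}$$
where $\operatorname{Re}M(s)>0$ on $\bar{\mathbb C}_+\setminus\{0\}$. The capacitance $c$ and the rational function $M$ may differ between members.

In terms of (6), the control (7) has $K=k_\omega-\sigma s^2$ and $H=M+\sigma s/c$. Setting $H=0$ gives $M=-\sigma s/c$, which is excluded.

**Corollary 2 (Power feedback is necessary).** For $r=0$, no voltage-only control of any order is universal.

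### B. Guaranteed dc resistance

Define the damping coefficient
$$D(\Omega):=\operatorname{Re}H(j\Omega)+\frac{\operatorname{Im}K(j\Omega)}{c\Omega}.$$
The proportional gain, derivative gain, and steady-state power droop of (6) are
$$k_\omega:=K(0),\qquad k_p:=K'(0),\qquad m:=H(0)+rK(0).$$

**Theorem 3 (Universal controls for $r>0$).** Let $c,r>0$.

i) The type (5), (6) is universal if and only if $a$ and $(a+h)\big(cs+\frac1{1+r}\big)+f$ are Hurwitz, $k_\omega>0$, $m\ge0$, and for all $\Omega>0$
$$D(\Omega)>0,\qquad |K(j\Omega)|-\operatorname{Re}K(j\Omega)\le2rc^2\Omega^2D(\Omega). \tag{8}$$

ii) A universal control with prescribed $k_\omega>0$ and $k_p,m\in\mathbb R$ exists if and only if
$$(k_p-2k_\omega cr)^2\le4k_\omega c^2r\,m. \tag{9}$$

iii) Consider the controls
$$\omega=(k_\omega+k_ps)v_c-\Big(m-k_\omega r+\frac{m_pT_{\rm w}s}{1+T_{\rm w}s}\Big)P_{\rm ac} \tag{10}$$
with $T_{\rm w}>0$, $m_p\ge0$, and $(k_p,m_p)\ne(0,0)$. Every family of such types that satisfy (9) and share $k_\omega>0$ is universal. All other parameters, including $c$ and $r$, may differ between members.

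**Corollary 3 (Limits of voltage-only control).** Let $r>0$. Every universal voltage-only control satisfies $0\le k_p\le4k_\omega cr$ and
$$0<\arg K(j\Omega)\le2\arctan(2cr\Omega)\quad\text{for all }\Omega>0. \tag{11}$$
The PD control $K=k_\omega+k_ps$ with $k_\omega>0$ is universal if and only if $0<k_p\le4k_\omega cr$.

The proofs of Theorems 2 and 3 and of Corollary 3 are given in the Appendix.

## V. Interpretation and control tuning

### A. Why dual-port control is needed

Conventional ac-GFM droop control has a steady-state relation that does not involve $v$. Conventional dc voltage control has one that does not involve $\omega$. Both violate Condition 1, whatever their dynamics. The same holds for any control that restores $v$ exactly by integral action. Hence the coupling of frequency and dc voltage used in [1], [2] is forced by universality.

### B. The controls in Theorem 2

For $\sigma=0$ and constant $M$, (7) is the control of [2]. Its steady-state power droop is one of the drawbacks that motivate [1]. The choice
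$$\omega=k_\omega v-\frac{m_pT_{\rm w}s}{1+T_{\rm w}s}P_{\rm ac}$$
removes this droop. It has the same steady states as (1) and needs no power setpoint. It is universal for all $m_p,T_{\rm w}>0$, with no bound that depends on the dc network.

The term with $\sigma>0$ adds $\sigma P_{\rm dc}/c$ to the phase angle, so it needs no differentiator. If the dc terminal is loaded by $v=z(s)P_{\rm dc}$, then
$$-\frac{\omega}{P_{\rm ac}}=M+\frac{k_\omega z+\sigma s/c}{1+csz}=M+\frac{k_\omega}{cs+1/z}+\frac{\sigma/c}{cz+1/s}. \tag{12}$$
The ac grid thus sees the dc network and its dual in series, as in the synthesis of Bott and Duffin [14].

The only weight that satisfies Condition 3 for (7) is given by $\lambda/(1-\lambda)=k_\omega+\sigma\Omega^2$. Therefore, passivity with a constant weight is not necessary for universality. Moreover, two such controls with different $\sigma$ are each universal and can have identical steady states, yet they are not universal together. Hence two converters cannot be replaced by one in Theorem 1 b).

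### C. The bound on the derivative gain

For a point-to-point link of resistance $r_{\rm dc}$, [1, Cond. 2] reads $k_p<2k_\omega cr_{\rm dc}$. Up to the endpoint, this is the bound of Corollary 3 with $r=r_{\rm dc}/2$. If a converter may rely only on its half of the line, no voltage-only filter improves this constant.

The bound (11) also limits damping. For a converter with $P_{\rm dc}=0$ that is tied to a stiff ac bus by a susceptance $b$, the loop gain is $bK/(cs^2)$. Its phase margin is $\arg K$ at the crossover frequency. For $c=0.1$ s, $r=0.005$ p.u., and a crossover at 30 rad/s, every universal voltage-only control has a phase margin below $3.5^\circ$.

### D. Synchronization across lossy dc links

The synchronous steady state in [1, Prop. 3] requires the dc resistances to tend to zero. Alternatively, a converter can compensate the voltage drop across $r$, which means $m=0$. By (9), this is compatible with universality for exactly one derivative gain,
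$$k_p=2k_\omega cr.$$
The obvious compensation $\omega=k_\omega(v_c-rP_{\rm dc})$ has $k_p=k_\omega cr$ and is not universal, even with added high-pass feedback of $P_{\rm ac}$. In contrast, (10) with $m=0$ and $k_p=2k_\omega cr$ is universal.

Suppose this control is used at both ends of a link with equal ratings and $2r<r_{\rm dc}$. A steady transfer $P$ then causes the frequency difference $k_\omega(r_{\rm dc}-2r)P$, which can be made arbitrarily small for a given line.

## VI. Case study: one VSC, one battery, and one machine

The systems in the proof of Theorem 1 are tuned to one frequency. The following example shows that (1) also fails without such tuning.

Connect a VSC with control (1), $k_\omega,k_p>0$, to an SC of inertia $J$ through a susceptance $b$. Connect it to a battery with gain $k_{\rm g}$ and time constant $T$ through a conductance $g$. This system is admissible. Let $c$ be the total dc capacitance. As $g\to\infty$, the characteristic equation tends to
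$$\sum_{i=0}^4a_is^i=(cTs^2+cs+k_{\rm g})(Js^2+b)+bJs(k_\omega+k_ps)(1+Ts)=0.$$
The Hurwitz determinant $a_3a_2a_1-a_4a_1^2-a_3^2a_0$ is affine in $k_{\rm g}$ with slope $a_3bJ(Jk_\omega-bk_pT)$. Thus, whenever $b/J>k_\omega/(k_pT)$, there are roots with positive real part for all large $k_{\rm g}$. These roots persist for large finite $g$, where [1, Cond. 2] does not hold.

For instance, $c=k_\omega=k_p=b=J=1$ and $T=2$ give $2s^4+3s^3+(5+k_{\rm g})s^2+2s+k_{\rm g}$, which has such roots for $k_{\rm g}>22/3$. With any control from Theorem 2, the same system is stable for all parameter values.

## VII. Conclusion and outlook

We characterized the linear converter controls that stabilize all admissible systems in the model of [1]. Universality forces the dual-port steady state and can be decided pair by pair. For two-level VSCs, it requires either power feedback or a guaranteed dc resistance.

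The necessity results use machines without damper windings and unrestricted parameters. A smaller class of systems, e.g., one with the damper winding model of [5], may admit more controls. Loaded operating points, ac line dynamics, current limits, and nonlinear or adaptive controls are not covered and remain to be studied.

## Appendix

### A. Auxiliary results

**Lemma 1 (Power balance).** Every mode at $s\in\bar{\mathbb C}_+$ satisfies
$$\sum_{l\in\mathcal N_{\rm c}}q_{\rm ac}(w_l)=-\operatorname{Re}(s)\,\theta^*L_{\rm ac}\theta-\sum_{l\in\mathcal N_{\rm ac}}\operatorname{Re}y_l(s)\,|\omega_l|^2\le0,$$
$$\sum_{l\in\mathcal N_{\rm c}}q_{\rm dc}(w_l)=-v^*L_{\rm dc}v-\sum_{l\in\mathcal N_{\rm dc}}\operatorname{Re}y_l(s)\,|v_l|^2\le0.$$

*Proof.* By (2), $\omega^*P_{\rm ac}=\bar s\,\theta^*L_{\rm ac}\theta$ and $v^*P_{\rm dc}=v^*L_{\rm dc}v$. Separate the converter terms, insert (3), and take real parts. ∎

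A finite list of vectors $w_l\in\mathcal B_{t_l}(s)$ with $t_l\in\mathcal F$, not all zero, is called *active* if

- $\sum_lq_{\rm ac}(w_l)\le0$, and
- either $\sum_lq_{\rm dc}(w_l)<0$ or every $w_l$ has $P_{\rm dc}=0$.

In a mode in $\bar{\mathbb C}_+$, the equality $\sum_lq_{\rm dc}(w_l)=0$ implies $L_{\rm dc}v=0$. Hence the converter vectors of such a mode either all vanish or form an active list.

A *feeder* is a path of ac lines whose interior nodes are SCs. At $s=j\Omega$, it maps the frequency and entering power $(\omega,P)$ at its first node to the frequency and arriving power $(\omega',P')$ at its last node.

**Lemma 2 (Feeders).** Fix $\Omega>0$ and $(\omega,P)\in\mathbb C^2$.

- i) If $\operatorname{Re}(\bar\omega'P')=\operatorname{Re}(\bar\omega P)\ne0$, some feeder maps $(\omega,P)$ to $(\omega',P')$.
- ii) If $\operatorname{Re}(\bar\omega P)=0$, some feeder maps $(\omega,P)$ to a pair with $\omega'=0$.

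*Proof.* Let $x=(\omega/(j\Omega),P)$. A line of susceptance $b$ and an SC with $J\Omega^2=b$ act on $x$ by
$$X_b=\begin{bmatrix}1&-1/b\\0&1\end{bmatrix}\quad\text{and}\quad Y_b=\begin{bmatrix}1&0\\b&1\end{bmatrix},$$
respectively. The products $X_bY_b$ and $Y_bX_b$ have trace and determinant one, so their sixth powers equal $I$. Thus $X_b^{-1}$ and $Y_b^{-1}$ are products of factors $X_b$ and $Y_b$.

Elementary matrices generate $SL_2(\mathbb R)$. Hence every $F\in SL_2(\mathbb R)$ is a product of matrices $X_b$ and $Y_b$ with various $b>0$. Multiply this product by $(X_1Y_1)^6$ on the left and by $(Y_1X_1)^6$ on the right, and merge adjacent factors of the same kind. The result is a feeder that realizes $F$.

Finally, $\operatorname{Re}(\bar\omega P)=\Omega\det[\operatorname{Re}x\ \ \operatorname{Im}x]$. For i), take $F=[\operatorname{Re}x'\ \ \operatorname{Im}x'][\operatorname{Re}x\ \ \operatorname{Im}x]^{-1}$. For ii), $x$ is a complex multiple of a real vector, and a rotation makes its first entry zero. ∎

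Under Condition 2, no nonzero $w\in\mathcal B_t(j\Omega)$ has $P_{\rm ac}=P_{\rm dc}=0$. Hence $R_{t,1}(j\Omega)$ is invertible for $\Omega>0$, and $\mathcal B_t(j\Omega)$ is given by
$$(\omega,v)=-Z(j\Omega)(P_{\rm ac},P_{\rm dc}),\qquad Z:=R_{t,1}^{-1}R_{t,2},\qquad\operatorname{Re}Z_{11}(j\Omega)>0. \tag{13}$$

**Lemma 3 (No active lists).** Under Conditions 1–3, there is no active list at $s=j\Omega$, $\Omega\ne0$. If Condition 4 also holds, there is none with $\operatorname{Re}s>0$.

*Proof. Imaginary axis.* By conjugation, we may assume $\Omega>0$. First, no type has $Z_{12}\equiv0$. Otherwise, each $\mathcal B_t(j\Omega)$ contains a unit vector with $\omega=P_{\rm ac}=0$. A limit point as $\Omega\to0$ is such a vector in $\mathcal B_t(0)$, contrary to Condition 1.

By (13),
$$q_{\rm ac}=\operatorname{Re}Z_{11}\,|P_{\rm ac}|^2+\operatorname{Re}(Z_{12}\bar P_{\rm ac}P_{\rm dc}).$$
Thus $\lambda(\Omega)=0$ forces $Z_{12}(j\Omega)=0$ for all types, which can occur at only finitely many $\Omega$. At all other frequencies, Condition 3 with $P_{\rm ac}=0$ gives $\operatorname{Re}Z_{22}\ge0$. By continuity, this inequality holds for all $\Omega>0$.

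Now suppose a list is active. Condition 2 rules out that all $P_{\rm dc}$ vanish, so $\sum q_{\rm dc}<0$. If $\lambda(\Omega)>0$, this contradicts Condition 3. If $\lambda(\Omega)=0$, then $Z_{12}=0$ and $\sum q_{\rm ac}\le0$ force all $P_{\rm ac}$ to vanish. Each $q_{\rm dc}$ then equals $\operatorname{Re}Z_{22}|P_{\rm dc}|^2\ge0$, which is again a contradiction.

*Open half-plane.* Suppose $w_1,\dots,w_n$ is active at $s_0$ with $\operatorname{Re}s_0>0$. For each entry, define
$$\alpha=(\omega-P_{\rm ac},\,v-P_{\rm dc}),\qquad\beta=(\omega+P_{\rm ac},\,v+P_{\rm dc}).$$
The converter equations become $\beta=(R_{t,1}+R_{t,2})^{-1}(R_{t,2}-R_{t,1})\alpha$. Stack them as $\beta=S(s)\alpha$ with $\alpha=(\alpha_{\rm ac},\alpha_{\rm dc})\in\mathbb C^{2n}$. By Condition 4, $S$ has no pole in $\bar{\mathbb C}_+$. We have $4\sum q_{\rm ac}=\|\alpha_{\rm ac}\|^2-\|\beta_{\rm ac}\|^2$, and likewise for dc.

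Since the list is active, $0\ne\alpha=\Delta\beta$ for a constant matrix $\Delta=\operatorname{blkdiag}(\Delta_{\rm ac},\Delta_{\rm dc})$ with $\|\Delta_{\rm ac}\|\le1$ and either $\|\Delta_{\rm dc}\|<1$ or $\Delta_{\rm dc}=I$. Thus $\det(I-\Delta S(s_0))=0$.

For $\Omega\ne0$, an eigenvector of $\Delta S(j\Omega)$ whose eigenvalue equals one or has modulus above one would give an active list at $j\Omega$. By the first part, there is no such eigenvalue.

Hence, for each $N\in\mathbb N$, the rational function $\operatorname{tr}\big((\Delta S)^N\big)$ is bounded by $2n$ on the imaginary axis. It is therefore proper, and the maximum modulus principle extends the bound to $\bar{\mathbb C}_+$. A matrix whose powers have bounded traces has spectral radius at most one. It follows that $\det(I-\kappa\Delta S(s))\ne0$ for $\operatorname{Re}s>0$ and $0<\kappa<1$.

Let $\kappa\to1$. The limit $\det(I-\Delta S)$ vanishes at $s_0$, so it vanishes identically by Hurwitz's theorem. Then $\Delta S(j)$ has the eigenvalue one, which was excluded. ∎

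### B. Proof of Theorem 1

The implication a) ⇒ b) is immediate.

**c) ⇒ a).** Consider a mode of an admissible system at $s\in\bar{\mathbb C}_+$. If $s\ne0$, all $w_l$ vanish by Lemmas 1 and 3. For imaginary $s$, this contradicts admissibility. For $\operatorname{Re}s>0$, Lemma 1 gives $(\theta,\omega,v)=0$, which is not a mode.

Let $s=0$. On $\mathcal B_t(0)$ we have $q_{\rm ac}+k_\omega q_{\rm dc}=m_t|P_{\rm ac}|^2\ge0$, so both sums in Lemma 1 vanish. Hence $L_{\rm dc}v=0$, and the frequency or voltage of each responsive node is zero. All converter powers are then zero, so $\omega_l=k_\omega v_l$ at every converter.

Since also $L_{\rm ac}\omega=0$ and the graph is connected, all entries of $\omega$ and $k_\omega v$ are equal. They are zero because a responsive node exists. Thus $P_{\rm ac}=0$ and $\theta=0$, a contradiction.

**b) ⇒ c).** Each system below has a responsive node, at most one dc node, and an ac graph that is a path starting at a converter. Such a system is admissible. Indeed, if all $w_l$ vanish in a solution at $j\Omega$, zero frequency and power propagate along the path, and Lemma 1 gives $v=0$.

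Fix one SG with admittance $y_0$ of the form (3).

*Step 1: Condition 2.* Suppose $0\ne w\in\mathcal B_t(j\Omega)$ has $P_{\rm dc}=0$ and $q_{\rm ac}(w)\le0$. We use converters without dc lines.

If $q_{\rm ac}(w)<0$, choose $\omega_0$ with $\operatorname{Re}y_0(j\Omega)|\omega_0|^2=-q_{\rm ac}(w)$. By Lemma 2 i), a feeder maps $(\omega,P_{\rm ac})$ to $(\omega_0,y_0\omega_0)$. Ending it at the SG gives a mode.

If $q_{\rm ac}(w)=0$, take two converters with amplitudes $w$ and $-w$. Join them to the SG by two copies of the feeder from Lemma 2 ii). The arriving powers cancel and the SG is at rest, so this is again a mode. Both cases contradict b).

*Step 2: Condition 3.* Suppose no weight exists at $\Omega$. For each $t\in\mathcal F$ and $w\in\mathcal B_t(j\Omega)$, the set of $\lambda\in[0,1]$ with $(1-\lambda)q_{\rm ac}(w)+\lambda q_{\rm dc}(w)\ge0$ is a compact interval, possibly empty. These intervals have no common point. Hence two of them, say those of $w_1$ and $w_2$, are disjoint.

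The minimum of the two corresponding affine functions of $\lambda$ is negative on $[0,1]$. By the minimax theorem for matrix games, so is some convex combination of them. Evaluating at $\lambda=0$ and $\lambda=1$ and rescaling $w_1,w_2$ gives
$$q_{\rm ac}(w_1)+q_{\rm ac}(w_2)<0,\qquad q_{\rm dc}(w_1)+q_{\rm dc}(w_2)<0.$$

Write $w_i=(\omega_i,v_i,P_{{\rm ac},i},P_{{\rm dc},i})$. By (13), a small perturbation within $\mathcal B_{t_i}(j\Omega)$ also ensures $P_{{\rm dc},i}\ne0$ and $p_i:=-q_{\rm ac}(w_i)\ne0$. For small $\varepsilon>0$, the numbers $u_i:=v_i-\varepsilon P_{{\rm dc},i}$ are nonzero, and $\xi:=\sum_i\bar u_iP_{{\rm dc},i}$ satisfies
$$\operatorname{Re}\xi=-\sum_iq_{\rm dc}(w_i)-\varepsilon\sum_i|P_{{\rm dc},i}|^2>0.$$

Give converter $i$ the rating $|u_i|^2$ and the per unit amplitudes $w_i/u_i$. Its terminal variables are
$$\big(\omega_i/u_i,\ \ v_i/u_i,\ \ \bar u_iP_{{\rm ac},i},\ \ \bar u_iP_{{\rm dc},i}\big).$$
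Connect it through the conductance $|u_i|^2/\varepsilon$ to a common dc node with voltage amplitude one. This line carries exactly $\bar u_iP_{{\rm dc},i}$. The dc node is balanced if $y(j\Omega)=\xi$, which (3) achieves with
$$d=0,\qquad k_{\rm g}=(1+T^2\Omega^2)\operatorname{Re}\xi,\qquad J=T\operatorname{Re}\xi+\frac{\operatorname{Im}\xi}{\Omega},$$
where $T$ is large enough that $J>0$.

On the ac side, converter $i$ has $\operatorname{Re}(\bar\omega P)=p_i$. Choose $\omega_0$ with $\operatorname{Re}y_0(j\Omega)|\omega_0|^2=p_1+p_2>0$. By Lemma 2 i), converter $i$ can be joined to the SG by a feeder that delivers
$$\Big(\omega_0,\ \frac{p_i}{p_1+p_2}\,y_0\omega_0\Big).$$
The SG is then balanced. We have constructed a mode at $j\Omega$, contrary to b).

*Step 3: Condition 1.* The space $\mathcal B_t(0)$ has dimension at least two and lies in the three-dimensional space $P_{\rm dc}=-P_{\rm ac}$. It does not contain $(0,1,0,0)$, since a converter connected only to an SG would then have a mode at zero. It does not contain $(1,0,0,0)$, since the same would hold for a converter connected to an SC and a responsive dc node. Hence it is given by $\omega=k_tv-m_tP_{\rm ac}$ with real $m_t$ and real $k_t\ne0$.

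Now connect the converter to an SG and a responsive dc node. At $s=0$, they impose $\omega=z_1P_{\rm ac}$ and $v=z_2P_{\rm dc}$, where $z_1,z_2>0$ are arbitrary. A mode exists if $z_1+k_tz_2+m_t=0$. By b), this never occurs, so $k_t>0$ and $m_t\ge0$.

It remains to show that $k_t$ does not depend on $t$. Let $\lambda_0$ be a limit point of $\lambda(\Omega)$ as $\Omega\to0$. Since $R_t(0)$ has rank two, the orthogonal projector onto $\mathcal B_t(s)$ is continuous at zero. Condition 3 therefore gives
$$(1-\lambda_0)m_t|P_{\rm ac}|^2+\big(\lambda_0-(1-\lambda_0)k_t\big)\operatorname{Re}(\bar vP_{\rm ac})\ge0$$
for all $v$ and $P_{\rm ac}$. Thus $\lambda_0=(1-\lambda_0)k_t$, so $\lambda_0<1$ and $k_t=\lambda_0/(1-\lambda_0)$ for every $t$.

*Step 4: Condition 4.* A zero of $\chi:=\det(R_{t,1}+R_{t,2})$ gives a nonzero $w\in\mathcal B_t(s)$ with $P_{\rm ac}=\omega$ and $P_{\rm dc}=v$. This vector forms an active list, so Lemma 3 gives $\chi(j\Omega)\ne0$ for $\Omega\ne0$. Also $\chi(0)\ne0$, because $1+k_\omega+m_t>0$.

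Connect the converter to one machine and one dc node, both with $y=\varepsilon s+1/(1+\varepsilon s)$, through lines of weight $1/\varepsilon$. By b), the function
$$\det\big(R_{t,1}\operatorname{diag}(\varepsilon s+1/y,\ \varepsilon+1/y)+R_{t,2}\big)$$
has no zero with $\operatorname{Re}s>0$. As $\varepsilon\to0$, it converges locally uniformly to $\chi\not\equiv0$. By Hurwitz's theorem, $\chi$ has no such zero either. ∎

### C. Proofs for two-level VSCs

We begin with a computation shared by both theorems. If $a(s)=0$, then $(1,0,0,0)\in\mathcal B_t(s)$. For a universal family, Condition 1 excludes this at $s=0$, and Lemma 3 excludes it elsewhere in $\bar{\mathbb C}_+$. Hence universality requires that $a$ is Hurwitz.

For Hurwitz $a$, (5) and (6) give the steady state $\omega=k_\omega v-mP_{\rm ac}$. For $s\in\bar{\mathbb C}_+\setminus\{0\}$, they give $(\omega,v)=-Z(P_{\rm ac},P_{\rm dc})$ with
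$$Z=\begin{bmatrix}H+K/(cs)&K/(cs)\\1/(cs)&r+1/(cs)\end{bmatrix}.$$
Condition 2 is therefore equivalent to $D(\Omega)>0$ for all $\Omega>0$.

At $s=j\Omega$, the form $q_{\rm dc}$ has a nonzero cross term and no $|P_{\rm ac}|^2$ term. It is indefinite, so $\lambda=1$ is impossible. With $\nu:=\lambda/(1-\lambda)\ge0$,
$$q_{\rm ac}+\nu q_{\rm dc}=D|P_{\rm ac}|^2+\nu r|P_{\rm dc}|^2+\operatorname{Re}\Big(\frac{K-\nu}{jc\Omega}\bar P_{\rm ac}P_{\rm dc}\Big).$$
Given $D>0$, Condition 3 thus holds if and only if, for each $\Omega>0$, all types share a number $\nu\ge0$ with
$$|K(j\Omega)-\nu|^2\le4\nu rc^2\Omega^2D(\Omega). \tag{14}$$

*Proof of Theorem 2.* Let the family be universal. For $r=0$, (14) gives $K(j\Omega)=\nu(\Omega)\ge0$, so all types share the same $K$. Since $K$ is real on the imaginary axis, $K(s)=K(-s)$. It has no pole in $\bar{\mathbb C}_+$, and hence no finite pole at all. Thus $K$ is an even polynomial.

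Next, let $\operatorname{Re}s>0$. Lemma 3 applied to $(P_{\rm ac},P_{\rm dc})=(1,0)$ gives $\operatorname{Re}Z_{11}(s)>0$. Consider also the vector in $\mathcal B_t(s)$ with $v=-\varepsilon$, $P_{\rm dc}=-1$, and $P_{\rm ac}=1+cs\varepsilon$, where $\varepsilon>0$. It has $q_{\rm dc}=-\varepsilon<0$, so Lemma 3 gives $q_{\rm ac}>0$. Letting $\varepsilon\to0$ yields $\operatorname{Re}H(s)\ge0$.

Hence $Z_{11}$ and $H$ are positive real and grow at most linearly. It follows that $K=cs(Z_{11}-H)$ has degree at most two. Therefore $K=k_\omega-\sigma s^2$, where $k_\omega>0$ by Condition 1 and $\sigma\ge0$ because $K(j\Omega)\ge0$.

Define
$$M:=H-\frac{\sigma s}{c}=Z_{11}-\frac{k_\omega}{cs}.$$
By (5), the control is (7). Removing the pole at zero from a positive real function leaves a positive real function, so $M$ is positive real. Moreover, $\operatorname{Re}M(j\Omega)=D(\Omega)>0$. The minimum principle gives $\operatorname{Re}M>0$ on $\bar{\mathbb C}_+\setminus\{0\}$.

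Conversely, consider a family as in the theorem. Condition 1 holds with $m_t=M(0)\ge0$. Condition 2 holds since $D=\operatorname{Re}M>0$, and (14) holds with $\nu=k_\omega+\sigma\Omega^2$. Under the load of Condition 4, we have $v=-P_{\rm ac}/(1+cs)$ and
$$\Big(1+M+\frac{k_\omega+\sigma s/c}{1+cs}\Big)P_{\rm ac}=0.$$
By (12) with $z=1$, the bracket has real part at least one on $\bar{\mathbb C}_+$. Hence $w=0$, Condition 4 holds, and Theorem 1 applies. ∎

*Proof of Theorem 3.* i) Under the load of Condition 4, $P_{\rm dc}=v_c/(1+r)$ and $P_{\rm ac}=\omega$. The characteristic polynomial is then $(a+h)\big(cs+\frac1{1+r}\big)+f$.

It remains to eliminate $\nu$ from (14). If $K(j\Omega)\ne0$, then (14) requires $\nu>0$, and
$$\min_{\nu>0}\frac{|K-\nu|^2}{\nu}=2\big(|K|-\operatorname{Re}K\big).$$
So (14) is solvable exactly when the second inequality in (8) holds. If $K(j\Omega)=0$, that inequality holds and $\nu=0$ solves (14). Theorem 1 now gives i).

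iii) Let $D_0:=m-k_\omega r+k_p/c$ and $M:=m_pT_{\rm w}s/(1+T_{\rm w}s)$. Inequality (9) implies $m\ge0$, which gives Condition 1. It is also equivalent to
$$k_p^2\le4k_\omega rc^2D_0. \tag{15}$$
Since $(k_p,m_p)\ne(0,0)$, we obtain $D=D_0+\operatorname{Re}M(j\Omega)>0$. By (15), all types satisfy (14) with $\nu=k_\omega$.

For $s\in\bar{\mathbb C}_+$ and $w\in\mathcal B_t(s)$, (5) and (10) give
$$q_{\rm ac}+k_\omega q_{\rm dc}=k_\omega c\operatorname{Re}(s)|v_c|^2+(D_0+\operatorname{Re}M)|P_{\rm ac}|^2+\frac{k_p}{c}\operatorname{Re}(\bar P_{\rm ac}P_{\rm dc})+k_\omega r|P_{\rm dc}|^2.$$
This is nonnegative by (15). Under the load of Condition 4, it equals $-|\omega|^2-k_\omega|v|^2$, so $w=0$. Thus Conditions 1–4 hold.

ii) Sufficiency follows from iii) with $m_p>0$. For necessity, let $\Omega\to0$ in (8). We have $D(\Omega)\to D_0$ and
$$|K|-\operatorname{Re}K=\frac{(\operatorname{Im}K)^2}{|K|+\operatorname{Re}K}=\frac{k_p^2\Omega^2}{2k_\omega}+o(\Omega^2).$$
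This yields (15), and hence (9). ∎

*Proof of Corollary 3.* For $H=0$ we have $m=k_\omega r$, so (9) reads $0\le k_p\le4k_\omega cr$. With $\varphi=\arg K(j\Omega)$, (8) gives $\sin\varphi>0$ and $1-\cos\varphi\le2cr\Omega\sin\varphi$, which is (11). For the PD control, $D=k_p/c$, so $k_p>0$ is necessary. Sufficiency is Theorem 3 iii) with $m=k_\omega r$ and $m_p=0$. ∎
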